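\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\bbeta}}
\newcommand{\tb}{\tilde{\bbeta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{What Does Distributionally Robust Cox Regression Estimate?}
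\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DRL-Cox model of Jin, Wise and Paschalidis fits Cox regression against an adversary who moves both covariates and event times within a Wasserstein ball of radius $\epsilon$. We determine what the movement of event times does to the estimate. For $\log^2N/N\ll\epsilon\ll1$, under a nondegeneracy condition, DRL-Cox agrees up to $o_P(\epsilon)$ with a Cox fit penalized by $\epsilon(a\|\bbeta\|_q+\bb'\bbeta)$, and we compute $a$ and $\bb$. There is a transition when the number of constraints kept per event has order $N\epsilon$. Below it, the method is norm-penalized Cox regression. Above it, the method penalizes the peak rate at which subjects leave the risk set, whether by failure or by censoring. Covariate-dependent censoring then produces spurious effects, even when the Cox model is correct. We also find the limiting probability that the robust value bounds the out-of-sample loss. The critical radius is $N^{-1/2}\log N$ under fixed follow-up and $N^{-3/4}\log^{3/2}N$ under staggered entry.
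\end{abstract}

\paragraph*{Data and Code Availability} This is a theoretical study and uses no data or code.

\paragraph*{Institutional Review Board (IRB)} No human subjects were involved.

\section{Introduction}

Cox regression \citep{cox} has two valuable invariances. It uses durations only through their ranks. When the model holds, it also estimates the same coefficients however the censoring depends on the covariates.

\citet{jin} recently combined it with \emph{Distributionally Robust Learning (DRL)}. Their DRL-Cox model freezes the risk sets at the training data and lets an adversary move the covariates and time of each event. The resulting convex program contains a penalty $\epsilon\|(\bbeta,\alpha)\|_q$, which suggests a shrinkage estimator. However, the auxiliary scalar $\alpha$ is tied to $\bbeta$ by $O(N^2)$ constraints, of which only $\gamma$ per event are kept in practice. We ask what these constraints do to the fitted coefficients, and how many must be kept before they do anything.

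\subsection{Related Works}

Robust survival models based on reweighting were developed by \citet{hu22,hu24} and extended to contaminated samples by \citet{kim}. Their adversaries do not move event times. For DRL-Cox, the only statistical result we know is the guarantee of \citet{jin}: on a finite data space, a radius of order $N^{-1/2}$ makes the robust value an upper confidence bound for the expected loss. That result does not describe the coefficients.

For many convex losses, order-1 Wasserstein robustness is equivalent to a penalty on the Lipschitz constant \citep{mek,skm}. \citet{gck} and \citet{bartl} give first-order expansions of the worst-case value for broader classes, and \citet{gao} justifies radii of order $N^{-1/2}$. Limit laws for robust estimators, with a bias given by the gradient of the implicit penalty, are due to \citet{bms} and \citet{bs}.

These limit laws concern a fixed, regular loss. In the time variable, the DRL-Cox loss is a random step function built from the training sample, and its Lipschitz constant is infinite. Applied formally to the population loss, the Lipschitz principle does predict one of our four regimes, Theorem~\ref{thm:main}(c). It does not account for the truncation $\gamma$, and it gives an infinite penalty under staggered entry. Finally, the limit of a \emph{misspecified} Cox fit is known to depend on the censoring \citep{sk}. The dependence found here occurs under correct specification.

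\subsection{Main Contribution}

We give a first-order theory for the DRL-Cox min-max problem, its conic program, and the truncations of that program.

First, we identify the estimator (Theorem~\ref{thm:main}). It is a Cox fit with a discounted norm penalty and an additional linear term. Both are determined by a one-dimensional allocation problem that depends on $\gamma$ only through $\lim\gamma/(N\epsilon)$. Under staggered entry, the untruncated method loses its norm penalty entirely, for every $\ell_p$ transport cost with $p<\infty$. When the covariates have no effect, a suitable censoring law makes the linear term equal to any prescribed vector (Corollary~\ref{cor:null}).

Second, we determine the radius needed for the out-of-sample guarantee, including its constant (Theorem~\ref{thm:cert}). The radius $N^{-1/2}$ is too small under fixed follow-up and polynomially larger than necessary under staggered entry.

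Sec.~\ref{sec:prel} sets up the model. Sec.~\ref{sec:main} states and proves the results. Sec.~\ref{sec:ex} evaluates them for a two-arm trial, and Sec.~\ref{sec:conc} discusses their scope.

\medskip\noindent\textbf{Notational Conventions:} Vectors and matrices are bold, and a prime is a transpose. We fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, and $|\cdot|$ is the Euclidean norm or the total mass of a measure. Gradients are taken in $\bbeta$. Limits are as $N\to\infty$ with the dimension $d$ fixed, and ``w.h.p.'' means with probability tending to one. The constant $K$ does not depend on $N$ and may change from line to line.

\section{Background Material}\label{sec:prel}

\subsection{The DRL-Cox Model}

The data are covariates, durations and event indicators $(\bx_i,y_i,\zeta_i)$, sorted so that $y_1\ge\dots\ge y_N$. Their empirical measure is $\hat\PP_N$. The risk sum, the Cox loss, and the individual loss of \citet{jin} are
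\begin{gather*}
C_{\bbeta}(t)=\sum_{j:y_j\ge t}e^{\bbeta'\bx_j},\qquad
L_N(\bbeta)=\frac1N\sum_{i=1}^N\zeta_i\big[\log C_{\bbeta}(y_i)-\bbeta'\bx_i\big],\\
l(\bx,y,\bbeta)=\log\big(e^{\bbeta'\bx}+C_{\bbeta}(y)\big)-\bbeta'\bx .
\end{gather*}
Let $\Omega_\epsilon$ be the order-1 Wasserstein ball of radius $\epsilon$ around $\hat\PP_N$, for the $\ell_p$ distance on $(\bx,y)\in\RR^d\times\RR^+$. As in the derivation of \citet{jin}, the adversary cannot change $\zeta$. The exact objective is
\[
J_{\rm ex}(\bbeta)=\sup_{\PP\in\Omega_\epsilon}\EE_\PP[\zeta\,l(\bx,y,\bbeta)].
\]
For a window $\gamma\in\{1,\dots,N\}$, put $k(i)=\min(i+\gamma-1,N)$ and
\begin{equation}\label{eq:prog}
J_\gamma(\bbeta)=\inf_{\alpha\in\RR}\Big\{\epsilon\|(\bbeta,\alpha)\|_q+\frac1N\sum_{i=1}^N\zeta_i\max_{i\le k\le k(i)}\big[l(\bx_i,y_k,\bbeta)-\alpha(y_i-y_k)\big]\Big\}.
\end{equation}
Their conic program is the case $\gamma=N$, and their experiments use $\gamma=3$.

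Throughout, $J$ is either $J_\gamma$ or $J_{\rm ex}$, and in the latter case we set $\gamma=N$. Both are convex. We write $\hb$ for any minimizer of $J$, $\hat J$ for the minimum, and $\hb_{\rm Cox}$ for the minimizer of $L_N$.

\subsection{Sampling Model}

\begin{assumption}\label{as:data}
Before sorting, the data are i.i.d.\ with law $\PP^*$. The covariates lie in a compact set $\mathcal K$ and have nonsingular covariance. Given $\bx$, the event and censoring times are independent, with respective hazards
\[
\lambda(t\mid\bx)\qquad\text{and}\qquad c(t\mid\bx)+\frac{\kappa}{\tau-t},\qquad 0\le t<\tau .
\]
Here $\kappa\in\{0,1\}$, and $\lambda>0$ and $c\ge0$ are continuous on $[0,\tau]\times\mathcal K$. Anyone still at risk at $\tau$ is censored then.
\end{assumption}

The function $c$ is the dropout hazard. The case $\kappa=0$ is \emph{fixed follow-up}. The case $\kappa=1$ is \emph{staggered entry}: subjects enroll uniformly during a study of length $\tau$ that closes on a common date.

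Let $r=\lambda+c$, $S_{\bbeta}(t)=\EE[e^{\bbeta'\bx}1\{y\ge t\}]$ and $S(t)=\PP^*(y\ge t)$. For $t\in[0,\tau]$, let $\EE_{\bbeta,t}$ refer to the law of $\bx$ reweighted in proportion to $\exp(\bbeta'\bx-\int_0^tr(s\mid\bx)\,ds)$. We define the \emph{exit hazard} and its gradient by
\begin{align*}
h_{\bbeta}(t)&=-\partial_t\log S_{\bbeta}(t)=\frac{\kappa}{\tau-t}+\EE_{\bbeta,t}[r(t\mid\bx)],\\
\bv_{\bbeta}(t)&=\nabla h_{\bbeta}(t)=\Cov_{\bbeta,t}\big(\bx,r(t\mid\bx)\big).
\end{align*}
The function $\bv_{\bbeta}(t)$ is jointly continuous up to $t=\tau$ in both designs. So is $h_{\bbeta}(t)$ when $\kappa=0$.

On $[0,\tau)$, let $f$ be the density of $y$, let $\pi(t)=\PP^*(\zeta=1\mid y=t)$, and let $f_1=\pi f$. These are continuous. Uniformly for bounded $\bbeta$,
\begin{equation}\label{eq:orders}
f\asymp1,\qquad f_1\asymp\pi\asymp S_{\bbeta}\asymp S\asymp(\tau-t)^\kappa,\qquad h_{\bbeta}\,S\asymp1 .
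\end{equation}

The population Cox loss is $L(\bbeta)=\EE[\zeta(\log S_{\bbeta}(y)-\bbeta'\bx)]$. Its Hessian $\int\Cov_{\bbeta,t}(\bx)f_1(t)\,dt$ is positive definite. Its slope at infinity in a direction $\bu\neq\bzero$ is $\EE[\zeta(\operatorname{ess\,sup}\bu'\bx-\bu'\bx)]>0$. Hence $L$ has a unique minimizer $\bbeta^*$, which is the true coefficient vector if the Cox model holds. We abbreviate $h=h_{\bbeta^*}$, $\bv=\bv_{\bbeta^*}$ and $\bI=\nabla^2L(\bbeta^*)$, and let $B$ be the closed unit ball around $\bbeta^*$.

\begin{assumption}\label{as:rate}
The deterministic sequences $\epsilon$ and $\gamma$ satisfy $\epsilon\to0$, $N\epsilon/\log^2N\to\infty$ and $\gamma/(N\epsilon)\to g\in[0,\infty]$.
\end{assumption}

In particular, $g=\infty$ for the full program and for $J_{\rm ex}$.

\subsection{The Limiting Adversary}

For $m\in[0,1]$, put $a(m)=(1-m^p)^{1/p}$, with $a\equiv1$ if $p=\infty$. An adversary who spends $m\epsilon$ on time can still spend $a(m)\epsilon$ on covariates. Let $\mathcal M_g$ be the set of nonnegative measures $\mu$ on $[0,\tau]$ with $|\mu|\le1$ and, if $g<\infty$, with $\mu(dt)\le g\pi(t)\,dt$. Define
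\begin{equation}\label{eq:alloc}
\Psi(\mu,\bbeta)=a(|\mu|)\|\bbeta\|_q+\int h_{\bbeta}\,d\mu,\qquad V_g=\sup_{\mu\in\mathcal M_g}\Psi(\mu,\bbeta^*).
\end{equation}

If $\kappa=1$ and $g=\infty$, then $V_g=\infty$, and we let $\mu^*$ be the unit mass at $\tau$. In all other cases $\Psi(\cdot,\bbeta^*)$ is weakly continuous on the compact set $\mathcal M_g$; for $\kappa=1$ this holds because $h\pi$ is bounded. We then let $\mu^*$ be a maximizer. Set
\[
a^*=a(|\mu^*|),\qquad \bb^*=\int\bv\,d\mu^* .
\]

\begin{assumption}\label{as:unique}
If $V_g<\infty$, all maximizers in \eqref{eq:alloc} give the same pair $(a^*,\bb^*)$.
\end{assumption}

This assumption holds automatically in each of the four cases listed in Theorem~\ref{thm:main}.

\section{Asymptotic Form of the DRL-Cox Model}\label{sec:main}

\subsection{The Implicit Penalty}

\begin{theorem}[Implicit Penalty of DRL-Cox]\label{thm:main}
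Under Assumptions~\ref{as:data}--\ref{as:unique}, w.h.p.\ $J$ has a minimizer and
\[
Q_N(\bbeta)=L_N(\bbeta)+\epsilon\big(a^*\|\bbeta\|_q+\bb^{*\prime}\bbeta\big)
\]
has a unique minimizer $\tb$. They satisfy $\hb=\tb+o_P(\epsilon)$ and $\tb=\bbeta^*+o_P(1)$. If $V_g<\infty$, then $\hat J=L_N(\hb)+\epsilon V_g+o_P(\epsilon)$.

Assumption~\ref{as:unique} holds, with the stated coefficients, in each of the following cases.
\begin{enumerate}
\item[(a)] $g=0$. Then $a^*=1$, $\bb^*=\bzero$ and $V_0=\|\bbeta^*\|_q$.
\item[(b)] $0<g<\infty$, and every level set of $h$ has Lebesgue measure zero. Then $\mu^*(dt)=g\pi(t)1\{h(t)>\alpha^*\}\,dt$ for some threshold $\alpha^*\in[0,\infty]$.
\item[(c)] $g=\infty$, $\kappa=0$, and $h$ attains its maximum $H$ at a single point $t^*\in[0,\tau]$, with $H\ne\|\bbeta^*\|_\infty$ if $p=1$. Then $V_\infty=\|(\bbeta^*,H)\|_q$ and $\bb^*=m^*\bv(t^*)$, where
\[
(a^*,m^*)=\begin{cases}
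\big(1\{H<\|\bbeta^*\|_\infty\},\,1\{H>\|\bbeta^*\|_\infty\}\big),&p=1,\\
\big((\|\bbeta^*\|_q/V_\infty)^{q-1},\,(H/V_\infty)^{q-1}\big),&1<p<\infty,\\
(1,1),&p=\infty.
\end{cases}
\]
\item[(d)] $g=\infty$ and $\kappa=1$. Then $a^*=1\{p=\infty\}$ and $\bb^*=\bv(\tau)$.
\end{enumerate}
\end{theorem}

The theorem does not require proportional hazards. By (a), a fixed window such as $\gamma=3$ gives norm-penalized Cox regression to first order, which is the Cox lasso of \citet{tib} when $p=\infty$. By (c) and (d), any window $\gamma\gg N\epsilon$ reproduces the exact min-max estimator to first order. For $\epsilon\asymp N^{-1/2}$, the transition lies at $\gamma\asymp\sqrt N$.

The proof has three phases. We first control the random steps of the loss. We then describe an adversary by the mass it carries across each time point, a classical device in one-dimensional transport \citep{vallender}. Finally, we show that near-optimal adversaries solve \eqref{eq:alloc} in the limit.

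Write $\eta=\log N/N$ and $\Delta_{\bbeta}(t)=\log\big(C_{\bbeta}(t)/(NS_{\bbeta}(t))\big)$. For quantities $\xi_i$ attached to the events, write $\av{\xi}=N^{-1}\sum_i\zeta_i\xi_i$. If the adversary randomizes $\xi_i$, then $\av{\xi}$ also averages over that randomization.

\begin{lemma}[Risk-Set Fluctuations]\label{lem:conc}
W.h.p., for all $\bbeta\in B$ and $0\le s\le t<\tau$ with $S(t)\ge N^{-2/3}$,
\begin{align}
|\nabla^j\Delta_{\bbeta}(t)|&\le K\sqrt{\eta/S(t)},&&j=0,1,2,\label{eq:level}\\
|\nabla^j\Delta_{\bbeta}(s)-\nabla^j\Delta_{\bbeta}(t)|&\le K\big(\sqrt{\eta(t-s)}+\eta\big)/S(t),&&j=0,1.\label{eq:incr}
\end{align}
W.h.p., every event has $S(y_i)\ge N^{-2/3}$. Moreover, $\av{S(y)^{-1}}=O_P(1)$ and $\av{S(y)^{-2}}=O_P(\log N)$. With $\bar\zeta=N^{-1}\sum_i\zeta_i$,
\begin{equation}\label{eq:ulln}
\sup_B\big|\nabla^j\big(L_N-\bar\zeta\log N-L\big)\big|=O_P(\sqrt\eta),\qquad j=0,1,2.
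\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ be $e^{\bbeta'\bx}$ times a monomial in $\bx$ of degree at most two. These functions are uniformly bounded and uniformly Lipschitz in $\bbeta\in B$. Divide $[0,\tau)$ into $N$ equal cells, and let $\{\tau\}$ be one more cell. Apply Bernstein's inequality with a union bound over an $N^{-1}$-net of $B$ and over the $O(N^2)$ unions $U$ of consecutive cells. W.h.p.,
\begin{equation}\label{eq:bern}
\big|(\hat\PP_N-\PP^*)[\phi\,1\{y\in U\}]\big|\le K\big(\sqrt{\eta\,\PP^*(y\in U)}+\eta\big).
\end{equation}
Each of the $N$ equal cells has probability $O(1/N)$, and therefore empirical mass $O(\eta)$. So \eqref{eq:bern} extends to all $\bbeta\in B$ and all intervals $U$. Taking $U=[t,\tau]$ gives \eqref{eq:level}, since $\eta/S(t)\le N^{-1/3}\log N\to0$.

For \eqref{eq:incr}, put $G=S_{\bbeta}(t)$ and $A=S_{\bbeta}(s)-S_{\bbeta}(t)$. Then $A\le K(t-s)$ and $|\nabla A|\le KA$. We must compare
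\[
\log(1+A/G)\qquad\text{and}\qquad\nabla\log(1+A/G)=\frac{\nabla A-A\nabla\log G}{A+G}
\]
with their empirical versions. By \eqref{eq:bern}, the errors in $A$ and $\nabla A$ are $O(\sqrt{\eta(t-s)}+\eta)$. By \eqref{eq:level}, the errors in $\log G$, $\log(A+G)$ and $\nabla\log G$ are $O(\sqrt{\eta/S(t)})$. Hence both displayed quantities have error at most
\[
K\frac{\sqrt{\eta(t-s)}+\eta}{S(t)}+K\frac{A}{A+G}\sqrt{\frac{\eta}{S(t)}} .
\]
Since $A/(A+G)\le\sqrt{A/G}\le K\sqrt{(t-s)/S(t)}$, this proves \eqref{eq:incr}.

By \eqref{eq:orders}, the expected number of events with $S(y_i)<N^{-2/3}$ is $O(N^{-1/3})$. Also $\int f_1/S=O(1)$ and $\int_{S\ge N^{-2/3}}f_1/S^2=O(\log N)$. Markov's inequality gives the three statements about the events.

Finally,
\[
L_N(\bbeta)-\bar\zeta\log N=\hat\PP_N\big[\zeta(\log S_{\bbeta}(y)-\bbeta'\bx)\big]+\av{\Delta_{\bbeta}(y)}.
\]
The last term and its first two derivatives are $O_P(\sqrt\eta)$ by \eqref{eq:level}. The function in brackets is square integrable, and its first three derivatives in $\bbeta$ are bounded. A square-integrable class that is uniformly Lipschitz in a bounded Euclidean parameter is Donsker \citep[Ex.~19.7]{vdv}. Applying this to the function and its first two derivatives gives \eqref{eq:ulln}.
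\end{proof}

A \emph{plan} assigns to each event $i$ a possibly random destination $T_i\in[y_{k(i)},y_i]$. Its displacements are $D_i=y_i-T_i$, and its \emph{profile} is
\[
\mu(dt)=\epsilon^{-1}\av{1\{T\le t<y\}}\,dt .
\]
Thus $|\mu|=\av{D}/\epsilon$. Let $\mathcal A_N$ be the set of profiles with $|\mu|\le1$.

\begin{lemma}[Reduction to Profiles]\label{lem:rep}
W.h.p.\ there is a data-dependent family $\mathcal F$ of functions such that $J=\sup_{F\in\mathcal F}F$ on $B$, and
\[
F(\bbeta)=L_N(\bbeta)+\epsilon\Psi(\mu_F,\bbeta)+e_F(\bbeta).
\]
The profiles $\mu_F$ range over all of $\mathcal A_N$. The supremum norm and the Lipschitz constant of $e_F$ on $B$ are $o_P(\epsilon)$, uniformly in $F$.
\end{lemma}

\begin{proof}
\emph{The program.} In \eqref{eq:prog}, a negative $\alpha$ is never better than $\alpha=0$. Write each maximum over $k$ as a maximum over distributions of $T_i$ on $\{y_i,\dots,y_{k(i)}\}$. The objective is convex in $\alpha$ and linear in these distributions, which form a compact convex set. The minimax theorem \citep{sion} therefore lets us minimize over $\alpha$ first. By H\"older duality,
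\[
\inf_{\alpha\ge0}\big\{\|(\bbeta,\alpha)\|_q-\alpha m\big\}=\begin{cases}a(m)\|\bbeta\|_q,&0\le m\le1,\\-\infty,&m>1.\end{cases}
\]
So $J_\gamma$ is the supremum, over plans with $|\mu|\le1$, of
\begin{equation}\label{eq:F1}
F(\bbeta)=\av{l(\bx,T,\bbeta)}+\epsilon\,a(|\mu|)\|\bbeta\|_q .
\end{equation}
Destinations between observed times may be included, since rounding them up preserves the loss and reduces $|\mu|$.

\emph{The exact problem.} A member of $\Omega_\epsilon$ is obtained by moving each data point at random, at average cost at most $\epsilon$. Moving a censored point gains nothing. Projecting the new time of event $i$ onto $[y_N,y_i]$ neither lowers the loss nor raises the cost. A covariate shift of $\ell_p$ length $\sigma_i$ lowers $\bbeta'\bx_i$ by at most $\sigma_i\|\bbeta\|_q$, with equality in a suitable direction. Hence $J_{\rm ex}$ is the supremum of
\begin{equation}\label{eq:F2}
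F(\bbeta)=\av{\log\big(1+C_{\bbeta}(T)\,e^{-\bbeta'\bx+\sigma\|\bbeta\|_q}\big)}
\end{equation}
over plans and random $\sigma_i\ge0$ with $\av{\|(\sigma,D)\|_p}\le\epsilon$.

By Jensen's inequality, this constraint forces $|\mu|\le1$ and $\av\sigma\le\epsilon a(|\mu|)$. For every plan with $|\mu|\le1$, equality is feasible: take $\sigma_i=D_i\,a(|\mu|)/|\mu|$, or a constant $\sigma_i$ if $\mu=0$. By Lemma~\ref{lem:conc}, every event satisfies
\begin{equation}\label{eq:self}
\frac{e^{\bbeta'\bx_i}}{C_{\bbeta}(T_i)}\le\frac{K}{NS(y_i)}\le KN^{-1/3}=:\xi,\qquad\bbeta\in B .
\end{equation}
The integrand in \eqref{eq:F2} therefore has slope in $\sigma$ between $(1-\xi)\|\bbeta\|_q$ and $\|\bbeta\|_q$. If $\av\sigma<(1-\xi)\epsilon a(|\mu|)$, then $F$ is dominated on $B$ by the equality choice for the same plan. We discard these $F$.

\emph{The remainder.} Set $\sigma=0$ in the case of \eqref{eq:F1}. We have
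\[
\log C_{\bbeta}(T_i)-\log C_{\bbeta}(y_i)=\int_{T_i}^{y_i}h_{\bbeta}(t)\,dt+\Delta_{\bbeta}(T_i)-\Delta_{\bbeta}(y_i),
\]
and the integrals average to $\epsilon\int h_{\bbeta}\,d\mu$. In both cases, therefore,
\[
e_F(\bbeta)=\av{\Delta_{\bbeta}(T)-\Delta_{\bbeta}(y)}+\av{\log\Big(1+\frac{e^{\bbeta'\bx-\sigma\|\bbeta\|_q}}{C_{\bbeta}(T)}\Big)}-\theta_F\|\bbeta\|_q
\]
for a constant $0\le\theta_F\le\xi\epsilon$.

By \eqref{eq:incr}, the Cauchy--Schwarz inequality and $\av D\le\epsilon$, the first term and its gradient are at most
\[
K\sqrt{\eta\,\epsilon\av{S(y)^{-2}}}+K\eta\av{S(y)^{-1}}=O_P\big(\sqrt{\epsilon/N}\log N+\eta\big)=o_P(\epsilon).
\]
By \eqref{eq:self}, the second term and its Lipschitz constant are at most
\[
K\av{\frac{1+\sigma}{NS(y)}}=O_P(1/N+\xi\epsilon)=o_P(\epsilon).
\]
The third term and its Lipschitz constant are $O(\xi\epsilon)$.
\end{proof}

In the next lemma, $\Psi(\mu)$ means $\Psi(\mu,\bbeta^*)$ and $W_N=\sup_{\mathcal A_N}\Psi$.

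\begin{lemma}[Near-Optimal Adversaries]\label{lem:adv}
If $V_g<\infty$, then $W_N\to V_g$ in probability. In all cases, if $\mu_N\in\mathcal A_N$ and $\Psi(\mu_N)\ge W_N-o_P(1)$, then $a(|\mu_N|)\to a^*$ and $\int\bv\,d\mu_N\to\bb^*$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: the capacity of a window.} Let $\gamma_1/(N\epsilon)\to g_1<\infty$, and let $\psi:[0,\tau]\to[0,1]$ be continuous. Put $k_1(i)=\min(i+\gamma_1-1,N)$. Consider the plan that moves event $i$ to $y_{k_1(i)}$ with probability $\psi(y_i)$ and otherwise leaves it in place. We claim that the density $m_N$ of its profile satisfies
\begin{equation}\label{eq:cap}
\EE\int_0^\tau(1+h)\,|m_N-g_1\pi\psi|\,dt\to0 .
\end{equation}

For $t<y_N$ we have $m_N(t)=0$. Otherwise, $N\epsilon\,m_N(t)$ is the sum of $\zeta_i\psi(y_i)$ over the $\gamma_1-1$ observations immediately above $t$, or over all observations above $t$ if there are fewer. In particular, $m_N\le\gamma_1/(N\epsilon)$.

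Fix $t\in(0,\tau)$. Since $\gamma_1=o(N)$ and $f\asymp1$, those observations converge to $t$ in probability. Given all durations, their indicators are independent Bernoulli variables with means $\pi(y_i)$, or mean zero if $y_i=\tau$. If $g_1>0$, then $\gamma_1\to\infty$ and Chebyshev's inequality gives $m_N(t)\to g_1\pi(t)\psi(t)$ in probability. If $g_1=0$, this limit is immediate. By boundedness the convergence holds in mean.

The same conditioning gives $\EE m_N(t)\le K\sup_{t<s<\tau}\pi(s)\le KS(t)$. As $(1+h)S$ is bounded, dominated convergence proves \eqref{eq:cap}.

\emph{Step 2: the case $V_g<\infty$.} The value $\Psi(\mu^*)$ can be approximated using measures $g_1\pi\psi\,dt$ of mass strictly below one. If $g<\infty$, take $g_1=g$ and approximate in $L^1$, using that $h\pi$ is bounded. If $g=\infty$, then $\kappa=0$ and $\pi$ is bounded below, so we can approximate weakly with $g_1$ large. Apply \eqref{eq:cap} with $\gamma_1=\gamma$ in the first case and $\gamma_1=\lceil g_1N\epsilon\rceil$ in the second. W.h.p.\ the resulting profiles belong to $\mathcal A_N$. Hence $W_N\ge V_g-o_P(1)$.

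Conversely, let $\mu\in\mathcal A_N$. If $g=\infty$, put $\mu^\circ=\mu$. If $g<\infty$, put $\mu^\circ=\min(\mu,g\pi\,dt)$. In both cases $\mu^\circ\in\mathcal M_g$. For $g<\infty$, the profile $\mu$ is dominated by that of Step 1 with $\gamma_1=\gamma$ and $\psi\equiv1$. So \eqref{eq:cap} gives
\[
\sup_{\mu\in\mathcal A_N}\int(1+h)\,d(\mu-\mu^\circ)=o_P(1).
\]
Since $a$ is uniformly continuous, $W_N\le V_g+o_P(1)$ and $\Psi(\mu_N^\circ)\to V_g$ in probability. By compactness and continuity, $\mu_N^\circ$ approaches the set of maximizers in the weak topology. Assumption~\ref{as:unique} gives the claim.

\emph{Step 3: the case $\kappa=1$, $g=\infty$.} Fix $\delta\in(0,\tau)$, and put $E=[\tau-\delta,\tau)$ and $u_N=1-\mu_N(E)$. It suffices to show that $u_N\to0$ in probability, for then $\mu_N$ converges to the unit mass at $\tau$.

Let $H_\delta=\max_{[0,\tau-\delta]}h$ and take any $M>H_\delta$. Choose $\delta_1<\delta$ such that $h\ge M$ on $E_1=[\tau-\delta_1,\tau)$. Choose $g_1$ with $g_1\int_{E_1}\pi>2$, and let $\gamma_1=\lceil g_1N\epsilon\rceil$, which is eventually at most $\gamma$. If $T$ is a plan with profile $\mu_N$, define three more plans:
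\[
T_i^0=\min\{y_i,\max(\tau-\delta_1,y_{k_1(i)})\},\quad
T_i^1=\min\{y_i,\max(\tau-\delta,T_i)\},\quad
T_i^2=\min(T_i^0,T_i^1).
\]
The profile of $T^0$ lives on $E_1$, and by \eqref{eq:cap} its mass exceeds two w.h.p. The profile of $T^1$ is the restriction of $\mu_N$ to $E$, with mass $1-u_N$. The profile of $T^2$ dominates both, and exceeds that of $T^1$ only on $E_1$.

A suitable mixture of $T^1$ and $T^2$ therefore has mass exactly one. Its profile is $\mu_N|_E$ plus a mass $u_N$ on $E_1$. Consequently
\[
W_N\ge\int_Eh\,d\mu_N+u_NM,\qquad\text{whereas}\qquad
\Psi(\mu_N)\le\int_Eh\,d\mu_N+u_NH_\delta+\|\bbeta^*\|_q .
\]
Thus $u_N\le(\|\bbeta^*\|_q+o_P(1))/(M-H_\delta)$. Since $M$ is arbitrary, $u_N\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:ulln}, $Q_N-\bar\zeta\log N\to L$ uniformly on $B$ in probability, and w.h.p.\ $L_N$ is strongly convex on $B$ with a fixed modulus. So w.h.p.\ the convex function $Q_N$ has a unique minimizer $\tb$, which tends to $\bbeta^*$ in probability. For some $\nu>0$, w.h.p.,
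\[
Q_N(\bbeta)\ge Q_N(\tb)+\nu|\bbeta-\tb|^2,\qquad\bbeta\in B .
\]

Choose $F\in\mathcal F$ with $F(\tb)\ge J(\tb)-\epsilon^3$. By Lemma~\ref{lem:rep}, $\mu_F$ maximizes $\Psi(\cdot,\tb)$ over $\mathcal A_N$ up to $o_P(1)$. Since $\bv_{\bbeta}$ is bounded, $\Psi(\mu,\cdot)$ is Lipschitz on $B$ uniformly in $\mu\in\mathcal A_N$. Hence $\mu_F$ is also near-optimal at $\bbeta^*$, and Lemma~\ref{lem:adv} applies to it. Now
\[
F(\bbeta)-Q_N(\bbeta)=\epsilon\big(a(|\mu_F|)-a^*\big)\|\bbeta\|_q+\epsilon\Big(\int h_{\bbeta}\,d\mu_F-\bb^{*\prime}\bbeta\Big)+e_F(\bbeta).
\]
The middle term has gradient $\epsilon(\int\bv_{\bbeta}\,d\mu_F-\bb^*)$. By Lemma~\ref{lem:adv} and the uniform continuity of $\bv_{\bbeta}(t)$, the function $F-Q_N$ has Lipschitz constant $o_P(\epsilon)$ on the ball $|\bbeta-\tb|\le\epsilon$.

Fix $\delta\in(0,1)$. Uniformly on the sphere $|\bbeta-\tb|=\delta\epsilon$,
\[
J(\bbeta)-J(\tb)\ge F(\bbeta)-F(\tb)-\epsilon^3\ge\nu\delta^2\epsilon^2-o_P(\epsilon^2),
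\]
which is positive w.h.p. As $J$ is convex, it attains its minimum and all its minimizers lie inside this sphere; this localization is the device of \citet{hp}. Thus $\hb=\tb+o_P(\epsilon)$. Lemma~\ref{lem:rep} then gives $\hat J=L_N(\hb)+\epsilon W_N+o_P(\epsilon)$, and Lemma~\ref{lem:adv} gives the expansion of the value.

It remains to check the four cases. Case (a) holds because $\mathcal M_0=\{0\}$, and (d) follows from the definition of $\mu^*$. In (b), a maximizer must maximize $\int h\,d\mu$ among the members of $\mathcal M_g$ with the same mass. Its density is therefore $g\pi$ on a superlevel set of $h$ and zero elsewhere. By concavity of $\Psi$, the average of two maximizers is a maximizer and also has this form, so the two coincide. In (c), the best measure of mass $m$ is concentrated at $t^*$. Maximizing $a(m)\|\bbeta^*\|_q+mH$ over $m\in[0,1]$ is then the equality case of H\"older's inequality.
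\end{proof}

\subsection{Limit Law and Spurious Effects}

Assumptions~\ref{as:data}--\ref{as:unique} remain in force. Let $n(\bu)$ be the directional derivative of $\|\cdot\|_q$ at $\bbeta^*$ in the direction $\bu$.

\begin{corollary}[Limit Law]\label{cor:law}
If $a^*=0$, then
\begin{equation}\label{eq:shift}
\hb=\hb_{\rm Cox}-\epsilon\,\bI^{-1}\bb^*+o_P(\epsilon).
\end{equation}
For any $a^*$, if the Cox model holds and $\sqrt N\epsilon\to c_0\in[0,\infty)$, then
\[
\sqrt N(\hb-\bbeta^*)\Rightarrow\argmin_{\bu}\Big\{\tfrac12\bu'\bI\bu-\mathbf z'\bu+c_0\big(a^*n(\bu)+\bb^{*\prime}\bu\big)\Big\},\qquad\mathbf z\sim\mathcal N(\bzero,\bI).
\]
\end{corollary}

\begin{proof}
If $a^*=0$, then $\nabla L_N(\tb)-\nabla L_N(\hb_{\rm Cox})=-\epsilon\bb^*$. Both points tend to $\bbeta^*$, so \eqref{eq:ulln} and Theorem~\ref{thm:main} give \eqref{eq:shift}.

In an i.i.d.\ Cox model with bounded covariates, $\sqrt N\nabla L_N(\bbeta^*)\Rightarrow\mathcal N(\bzero,\bI)$ \citep{ag}. By \eqref{eq:ulln}, the convex functions $N[Q_N(\bbeta^*+\bu/\sqrt N)-Q_N(\bbeta^*)]$ converge in finite-dimensional distribution to the displayed strongly convex function. Their minimizers therefore converge in distribution, as in \citet{kf}. Theorem~\ref{thm:main} transfers the limit from $\tb$ to $\hb$.
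\end{proof}

Suppose the Cox model holds and dropout does not depend on $\bx$. Then $\bbeta^{*\prime}\bv(t)$ is a positive multiple of $\Cov_{\bbeta^*,t}(\bbeta^{*\prime}\bx,e^{\bbeta^{*\prime}\bx})\ge0$. The linear term acts as a form of shrinkage, and it vanishes when $\bbeta^*=\bzero$. Covariate-dependent dropout changes this.

\begin{corollary}[Spurious Effects]\label{cor:null}
Let $\lambda$ not depend on $\bx$, so that the Cox model holds with $\bbeta^*=\bzero$. Let $p<\infty$, and assume case (c) or (d) of Theorem~\ref{thm:main}, with $t^*=\tau$ in case (d). Then \eqref{eq:shift} holds with
\[
\bb^*=\Cov_{\bzero,t^*}\big(\bx,\,c(t^*\mid\bx)\big).
\]
If $\sqrt N\epsilon\to c_0<\infty$, the Wald statistic $N\hb'\bI\hb$ converges to a $\chi^2_d$ law with noncentrality $c_0^2\,\bb^{*\prime}\bI^{-1}\bb^*$. If $\sqrt N\epsilon\to\infty$ and $\bb^*\ne\bzero$, it tends to infinity in probability.

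For $\kappa=0$, $\lambda\equiv1$ and any covariate law allowed by Assumption~\ref{as:data}, every nonzero vector equals $\bb^*$ for some dropout hazard.
\end{corollary}

\begin{proof}
In both cases $a^*=0$ and $\bb^*=\bv(t^*)$, and $\lambda$ drops out of the covariance defining $\bv$. The statements about the Wald statistic follow from \eqref{eq:shift} and $\sqrt N\hb_{\rm Cox}\Rightarrow\mathcal N(\bzero,\bI^{-1})$.

For the last claim, take $c(t\mid\bx)=K+\bw'\bx\ge0$ with $\bw\ne\bzero$. Then $\partial_th(t)=-\Var_{\bzero,t}(\bw'\bx)<0$. Hence $t^*=0$ and $\bb^*=\Cov(\bx)\bw$.
\end{proof}

For example, with a single covariate that raises dropout and has no effect on survival, DRL-Cox is biased toward reporting a protective effect.

\subsection{Performance Analysis}

Following \citet{jin}, we ask whether the robust value bounds the expected loss of a new observation. Let $R_N(\bbeta)=\EE_{\PP^*}[\zeta\,l(\bx,y,\bbeta)]$, with the training risk sums held fixed. We call $\PP(R_N(\hb)\le\hat J)$ the \emph{coverage}. Let $\omega=\PP^*(\zeta=1)\in(0,1)$, and let $\Phi$ be the standard normal distribution function.

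\begin{theorem}[Sharp Radius]\label{thm:cert}
Let Assumptions~\ref{as:data}--\ref{as:unique} hold.
\begin{enumerate}
\item[(i)] If $V_g<\infty$ and $\sqrt N\epsilon/\log N\to c_0\in[0,\infty)$, the coverage tends to
\[
\Phi\bigg(\frac{c_0V_g}{\sqrt{\omega(1-\omega)}}\bigg).
\]
\item[(ii)] Let $\kappa=1$, $\gamma=N$, and $\varphi=\lim_{t\uparrow\tau}f_1(t)/(\tau-t)>0$. If $\sqrt N\epsilon^{2/3}/\log N\to c_0\in[0,\infty]$, the coverage tends to
\[
\Phi\bigg(\frac{c_0(9\varphi/16)^{1/3}}{\sqrt{\omega(1-\omega)}}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first expand $R_N$. For a new event with $S(y)\ge N^{-2/3}$, \eqref{eq:level} gives, uniformly on $B$,
\[
l(\bx,y,\bbeta)=\log N+\log S_{\bbeta}(y)-\bbeta'\bx+O\big(\sqrt{\eta/S(y)}\big).
\]
By \eqref{eq:orders}, the error integrates to $O(\sqrt\eta)$. The remaining events have probability $O(N^{-4/3})$. Since $0\le l\le\log N+K$, they contribute $O(N^{-4/3}\log N)$ both to $R_N$ and to $\omega\log N+L$. Hence $R_N=\omega\log N+L+O_P(\sqrt\eta)$ uniformly on $B$. Together with \eqref{eq:ulln}, this yields
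\begin{equation}\label{eq:gap}
\frac{\sqrt N}{\log N}\big(\hat J-R_N(\hb)\big)=\frac{\sqrt N}{\log N}\big(\hat J-L_N(\hb)\big)+\sqrt N(\bar\zeta-\omega)+o_P(1).
\end{equation}
Part (i) follows from Theorem~\ref{thm:main} and the central limit theorem.

For (ii), put $\rho_i=\tau-y_i$. Since $h_{\bbeta}(t)-1/(\tau-t)$ is bounded, Lemma~\ref{lem:rep} gives
\[
\hat J-L_N(\hb)=\Gamma_N+O_P(\epsilon),\qquad\Gamma_N=\sup\big\{\av{\log(1+D/\rho)}:\av D\le\epsilon\big\},
\]
where the supremum is over plans.

For $\delta\asymp\epsilon^{1/3}$, consider the plan that moves every event with $\rho_i<\delta$ to $\tau-\delta$. It is available w.h.p., because $y_N<\tau-\delta$. As $N\delta^2\to\infty$, Chebyshev's inequality shows that its cost and gain are
\begin{align*}
\av{(\delta-\rho)_+}&=(1+o_P(1))\int_0^\delta(\delta-s)\,\varphi s\,ds=(1+o_P(1))\frac{\varphi\delta^3}{6},\\
\av{\log_+(\delta/\rho)}&=(1+o_P(1))\int_0^\delta\log(\delta/s)\,\varphi s\,ds=(1+o_P(1))\frac{\varphi\delta^2}{4}.
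\end{align*}
Let $\delta_0=(6\epsilon/\varphi)^{1/3}$. Taking $\delta=\theta\delta_0$ for fixed $\theta<1$, and then letting $\theta\uparrow1$, gives $\Gamma_N\ge(1-o_P(1))\varphi\delta_0^2/4$.

For the upper bound, the concave function $D\mapsto\log(1+D/\rho)-D/\delta_0$ is maximized over $D\ge0$ at $(\delta_0-\rho)_+$. Therefore
\[
\Gamma_N\le\av{\log_+(\delta_0/\rho)}+\frac{\epsilon-\av{(\delta_0-\rho)_+}}{\delta_0}=(1+o_P(1))\frac{\varphi\delta_0^2}{4}.
\]
Finally, $\varphi\delta_0^2/4=(9\varphi/16)^{1/3}\epsilon^{2/3}$. Substituting into \eqref{eq:gap} proves (ii).
\end{proof}

The logarithm appears because each event has loss about $\log N$, while the adversary cannot change the fraction of events. Under fixed follow-up, every radius of order $N^{-1/2}$ thus has limiting coverage $1/2$. The guarantee that \citet{jin} state for finite data spaces does not extend to their program in this setting.

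The two designs lead to opposite conclusions. Under fixed follow-up, in the setting of Corollary~\ref{cor:null} with $\bb^*\ne\bzero$, coverage bounded above and away from $1/2$ requires $\liminf\sqrt N\epsilon/\log N>0$. The Wald test then rejects the true null with probability tending to one. Under staggered entry with $\gamma=N$, every radius with
\[
N^{-3/4}\log^{3/2}N\ll\epsilon\ll N^{-1/2}
\]
gives coverage tending to one. If the Cox model holds, Corollary~\ref{cor:law} shows that $\hb$ then has the same limit law as $\hb_{\rm Cox}$.

\section{A Worked Example}\label{sec:ex}

Consider a trial with two equally likely arms $x\in\{0,1\}$, horizon $\tau=1$, and $p=2$. The treatment has no effect, so $\lambda\equiv1$, but treated subjects drop out at unit rate, so $c(t\mid x)=x$. The treated share of the risk set is $1/(1+e^t)$. Hence
\[
h(t)=\frac\kappa{1-t}+1+\frac1{1+e^t},\qquad v(t)=\frac{e^t}{(1+e^t)^2},\qquad
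I=\frac12\int_0^1\frac{(1-t)^\kappa e^{-2t}}{1+e^{-t}}\,dt .
\]

Take $\gamma=N$. Under fixed follow-up, $b^*=1/4$ and $I\approx0.126$, so the estimated log hazard ratio is shifted by about $-1.98\epsilon$. Under staggered entry, $b^*\approx0.197$ and $I\approx0.079$, so the shift is about $-2.48\epsilon$.

At confidence level $0.95$, the radius formula of \citet{jin} gives $\epsilon_0=\sqrt{2\log20/N}$, because the data space has diameter $\sqrt2$. Table~\ref{tab} evaluates Corollary~\ref{cor:law} and Theorem~\ref{thm:cert} at this radius and at a smaller one. The entries are limits, not simulation results. Convergence of the coverage may be slow because of the logarithms involved.

\begin{table}[h]
\centering
\caption{Limiting coverage, and limiting rejection rate of a nominal 5\% two-sided Wald test, when the treatment has no effect.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Design & $\gamma$ & $\epsilon$ & Coverage & Rejection rate\\
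\midrule
Fixed follow-up & $3$ & $\epsilon_0$ & $1/2$ & $<10^{-10}$\\
Fixed follow-up & $N$ & $\epsilon_0$ & $1/2$ & $0.41$\\
Staggered entry & $N$ & $\epsilon_0$ & $1$ & $0.40$\\
Staggered entry & $N$ & $N^{-3/5}$ & $1$ & $0.05$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows differ only in the truncation. The truncated program shrinks the null effect to zero, while the full program declares it significant about two times in five.

\section{Conclusion and Further Direction}\label{sec:conc}

Moving an event earlier enlarges its risk set at a rate equal to the exit hazard. Robustness to such moves therefore penalizes the exit hazard, which depends on the censoring law and on the unit of time. The window $\gamma$ determines how much of this penalty survives, so it is a statistical parameter as well as a computational one.

The mechanism suggests a remedy. In \eqref{eq:prog}, replace the distance $y_i-y_k$ by $\log(C_{\bbeta}(y_k)/C_{\bbeta}(y_i))$. This quantity is at least $l(\bx_i,y_k,\bbeta)-l(\bx_i,y_i,\bbeta)$. Taking $\alpha=1$ then bounds the objective by the empirical loss plus $\epsilon\|(\bbeta,1)\|_q$. That penalty involves neither the censoring nor the time scale, but the ambiguity set now depends on $\bbeta$.

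Our results assume fixed dimension, bounded covariates, continuous event times and fixed event indicators. They do not cover radii of order $\log^2N/N$ or smaller, or cases in which Assumption~\ref{as:unique} fails, such as two equal peaks of $h$ with different gradients. These cases remain open, as does the corresponding limit theory when the risk sets move together with the data.

\end{document}
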